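\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\model}{\mathcal{P}}
\newcommand{\emp}[1]{\widehat{P}_{#1}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\ }

\title{Privacy-Compatibility In The Limit:\\
A Private Glivenko--Cantelli Theorem}
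\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which countable families of counting queries on a standard
Borel space can be answered by a measurable $(\eps,\delta)$-differentially
private mechanism whose maximum error tends to zero on $n$ i.i.d.\ records
from every distribution. When $\eps\le 1$, $\delta\le n^{-2}$ and
$\ln(1/\delta)=o(\eps n)$, they are exactly the families that can be so
answered without privacy. The equivalence fails for real-valued queries. If
non-measurable mechanisms are admitted, every consistent estimator can be
made private, whatever the utility metric.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Impossibility theorems for differential privacy~\cite{DMNS06} usually ask
for one database size that suffices for all inputs. Kleinberg and
Ligett~\cite{KL10} proved that, for a Lipschitz function on a bounded space,
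pure differential privacy permits such guarantees exactly when the set of
true answers has compact completion. For counting queries under approximate
differential privacy, the dividing line is finite Littlestone
dimension~\cite{ALMM19,BLM20,BoLM20,GGKM21}. Range queries on the real line
fall on the wrong side of both. Statistics has an older and weaker standard,
\emph{consistency}: the error must vanish as the sample grows, for every
distribution, at a speed that may depend on the distribution. Can privacy
stand in the way of consistency?

For countable families of counting queries on a standard Borel space, we
show that approximate differential privacy cannot, provided that
$\ln(1/\delta)=o(\eps n)$. A measurable private mechanism can publish
synthetic data whose maximum error tends to zero if and only if every
sequence of queries has a pointwise convergent subsequence. This is also the
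condition for consistency without privacy. It holds for every countable
class of finite VC dimension, and nothing is assumed about the distribution
from which the records are independently drawn. The condition on $\delta$ is
sharp in the usual range $\delta\le n^{-2}$. For general utility metrics the
answer has two parts. With the axiom of choice, every consistent estimator
can be made private. But there are real-valued queries, easy to estimate
without privacy, for which no measurable private mechanism is consistent. All
of these results are qualitative: we claim neither a rate of convergence nor
computational efficiency for our mechanisms.

\section{Definitions}
\label{sec:defs}

Records lie in a nonempty standard Borel space $\U$, and a database is a
tuple $x\in\U^n$, with empirical distribution $\emp{x}$. We are given a set
$\model$ of distributions on $\U$, a pseudometric space $(\Y,\sigma)$, and a
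function $f:\model\to\Y$. The records are drawn independently from an unknown
$P\in\model$, and we wish to approximate $f(P)$. The space $\Y$ need not be
separable. It carries a $\sigma$-algebra containing all points and all open
balls $B(y,r)$. A map between standard Borel spaces is called
\emph{measurable} if it is universally measurable, that is, measurable for
the completion of every Borel probability measure. Such maps are closed under
composition.

\begin{definition}
\label{def:schedule}
A \emph{schedule} is a sequence $(\eps_n,\delta_n)$ with $0<\eps_n\le 1$,
$0\le\delta_n\le n^{-2}$ and $n\eps_n\to\infty$. It is \emph{permissive} if
\[
\frac{\ln(1/\delta_n)}{n\eps_n}\longrightarrow 0,
\]
where $\ln(1/0)=\infty$. For instance, $\eps_n=n^{-1/3}$ and
$\delta_n=n^{-2}e^{-\sqrt n}$ form a permissive schedule.
\end{definition}

\begin{definition}
\label{def:mech}
A \emph{mechanism} assigns a probability measure $\M_x$ on $\Y$ to each
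database $x$ of each size. It is \emph{private}, for a given schedule, if
\[
\M_x(S)\le e^{\eps_n}\M_{x'}(S)+\delta_n
\]
for every event $S$ and all $x,x'\in\U^n$ that differ in one record. It is
\emph{consistent} if for every $P\in\model$ and $\gamma>0$ there are Borel
sets $E_n\subseteq\U^n$ with $P^n(E_n)\to1$ such that
\[
\M_x\bigl(B(f(P),\gamma)\bigr)\ge 1-\gamma\qquad\text{for all }x\in E_n.
\]
When $\Y$ is a standard Borel space and $\sigma$ is a Borel function, we call
the mechanism \emph{measurable} if $x\mapsto\M_x(S)$ is measurable for every
event $S$.\footnote{Privacy is required of all databases, typical or not. For
a measurable mechanism, consistency says that the error tends to zero in
probability. The definition of a mechanism in~\cite{KL10} imposes no
measurability in $x$; Section~\ref{sec:general} shows that the distinction
matters here.}
A \emph{consistent estimator} is a sequence of maps $\hat f_k:\U^k\to\Y$ such
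that, for every $P\in\model$, the error $\sigma(\hat f_k(x),f(P))$ is
measurable and tends to zero in $P^k$-probability.
\end{definition}

\begin{definition}
\label{def:queries}
A \emph{query} is a Borel function $q:\U\to[0,1]$, and we write
$P(q)=\int q\,dP$. A \emph{counting query} takes only the values $0$ and $1$,
and is identified with a set. In the \emph{release problem} for a countable
family $\Q$ of queries, $\model$ consists of all distributions on $\U$ and
$f(P)=(P(q))_{q\in\Q}$. An output is either a vector in $[0,1]^{\Q}$ or a
\emph{synthetic database} $z\in\bigcup_{r\ge1}\U^r$, which stands for the
vector $f(\emp{z})$. Outputs carry the product $\sigma$-algebras, and $\sigma$
is the supremum distance between vectors.
\end{definition}

\begin{remark}
\label{rem:prior}
Distribution-dependent guarantees for private algorithms were studied by
Bousquet et al.~\cite{BKK22}, who give universally consistent private
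classifiers, and by Gy\"orfi and Kroll~\cite{GK21}, who estimate densities on
$\R^d$ under local privacy. In those problems one countable set of candidate
answers serves every distribution. Our problems have no such set: under range
queries, any two point masses are at distance $1$. Another line of work
restricts the distributions. VC classes can be privately released when the
data are smooth with respect to a known measure~\cite{HRS20}, or smooth in the
generalized sense of Blanchard, Shetty and Rakhlin~\cite{BSR26}. Afzali et
al.~\cite{AAB26} prove that every class of distributions that is learnable in
total variation is privately learnable. The class of all distributions on
$\R$ satisfies none of these hypotheses.
\end{remark}

Our mechanisms find their candidate answers in the data. A candidate is safe
to publish if many disjoint parts of the database produce exactly the same
one, which suggests the following notion.

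\begin{definition}
\label{def:atom}
A \emph{proposal} is a map $\phi$ defined on $\U^k$ for some $k\ge0$, its
\emph{arity}. A value $y$ is a \emph{$P$-atom} of a family $\Phi$ of proposals
if some $\phi\in\Phi$ equals $y$ on a Borel set of positive $P^k$-measure. A
countable family of $\Y$-valued proposals is \emph{sufficient} for $f$ if, for
every $P\in\model$, it has $P$-atoms arbitrarily close to $f(P)$.
\end{definition}

The next theorem combines three standard tools:
sample-and-aggregate~\cite{NRS07}, the thresholded
histogram~\cite{KKMN09,BNS16}, and the exponential mechanism~\cite{MT07}. We
prove it in the Appendix.

\begin{theorem}
\label{thm:mech}
Suppose that $f$ has a consistent estimator.
\begin{enumerate}
\item[(a)] If $f$ has a sufficient family of proposals, then every permissive
schedule admits a private consistent mechanism. Its output is always a value
of a proposal or a fixed default value.
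\item[(b)] If $f(\model)$ is separable, then every schedule admits a private
consistent mechanism.
\end{enumerate}
The mechanisms are measurable if $\Y$ is standard Borel, $\sigma$ is Borel,
and the estimator and the proposals are measurable.
\end{theorem}

\section{A topological criterion for counting queries}
\label{sec:criterion}

Blum, Ligett and Roth~\cite{BLR08} found that range queries over a continuum
cannot be released under pure differential privacy. Bun et al.~\cite{BNSV15}
showed that approximate privacy does not help if one sample size must serve
all distributions. Once the sample size may depend on the distribution, range
queries are easy: a histogram finds the point masses, and a fine grid handles
the rest. Halfplanes are harder, since the distribution may also charge lines,
and these must be located exactly. An abstract family of queries comes with no
list of such singularities. We show that they can be found privately all the
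same.

\begin{definition}
A family of queries is \emph{pointwise precompact} if every sequence of its
members has a subsequence that converges at every point of $\U$.
\end{definition}

\begin{example}
The half-lines $(-\infty,t]$ with rational $t$ are pointwise precompact,
because every sequence of endpoints has a monotone subsequence. The coordinate
functions on $\{0,1\}^{\N}$ are not.
\end{example}

\begin{theorem}
\label{thm:main}
Let $\Q$ be a countable family of counting queries on a standard Borel space,
and fix a permissive schedule. The following are equivalent for the release
problem of $\Q$:
\begin{enumerate}
\item There is a measurable, private, consistent mechanism whose outputs are
synthetic databases;
\item There is a measurable consistent mechanism, private or not;
\item The empirical answers $f(\emp{x})$ form a consistent estimator;
\item $\Q$ is pointwise precompact.
\end{enumerate}
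\end{theorem}

For comparison, the compactness criterion of~\cite{KL10}, applied to a family
of queries, amounts to asking for \emph{uniformly} convergent subsequences.
The equivalence of (2), (3) and (4) belongs to the theory of universal
Glivenko--Cantelli classes~\cite{Ros77,BFT78,Tal87,vH13}. The new statement is
that they imply (1). It rests on the following theorem, which is proved in
Section~\ref{sec:nets}. A large sample meets every heavy set in the family;
the theorem achieves the same with points that independent samples reproduce
exactly.

\begin{theorem}
\label{thm:nets}
Let $\G$ be a countable, pointwise precompact family of Borel subsets of $\U$.
There is a countable family $\Phi$ of measurable $\U$-valued proposals with
the following property. For every distribution $P$ and every $\alpha>0$, some
finite set of $P$-atoms of $\Phi$ meets every $g\in\G$ with $P(g)\ge\alpha$.
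\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each of (1) and (3) trivially implies (2).

\step{(2) $\Rightarrow$ (4)}
Suppose that (4) fails. By Theorems~\ref{thm:dst}(i) and~\ref{thm:dichotomy},
there are queries $q_1,q_2,\ldots\in\Q$ and a Borel map
$\pi:\{0,1\}^{\N}\to\U$ with $q_i(\pi(\omega))=\omega_i$. Draw
$p_1,p_2,\ldots$ independently and uniformly from $\{1/3,2/3\}$. Let $P$ be
the law of $\pi(\omega)$ when the bits $\omega_i$ are independent with means
$p_i$. Given $n$ records, the $p_i$ remain independent, and each of the two
values has conditional probability at least $1/(1+2^n)$. So no measurable
mechanism can guess the whole sequence $p$ with positive probability. An
output with error below $1/6$ determines $p$, and hence has probability zero
for every $n$. For a consistent mechanism this probability would tend to $1$,
by dominated convergence.

\step{(4) $\Rightarrow$ (3)}
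By dominated convergence, $\Q$ is totally bounded in $L^1(P)$ for every $P$.
Now apply van Handel's theorem (Theorem~\ref{thm:vh}).

\step{(4) $\Rightarrow$ (1)}
We have just obtained a measurable consistent estimator. By
Theorem~\ref{thm:mech}(a), it remains to find a sufficient family of
measurable proposals whose values are databases.

The family $\G=\{q\mathbin{\triangle}q' : q,q'\in\Q\}$ is pointwise
precompact. Let $\Phi$ be given by Theorem~\ref{thm:nets}. For integers $s,r$,
a rational $\alpha>0$ and a table $w:\{0,1\}^s\to\mathbb{Q}$, consider the
Borel set of pairs $(c,z)\in\U^s\times\U^r$ satisfying
\begin{equation}
\label{eq:table}
\bigl|\emp{z}(q)-w(q(c_1),\ldots,q(c_s))\bigr|\le3\alpha
\qquad\text{for all }q\in\Q.
\end{equation}
By Theorem~\ref{thm:dst}(ii), a measurable map $\chi:\U^s\to\U^r$ selects such
a $z$ whenever one exists. Our proposals are the countably many maps
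\[
(x^1,\ldots,x^s)\longmapsto\chi\bigl(\phi_1(x^1),\ldots,\phi_s(x^s)\bigr),
\qquad\phi_1,\ldots,\phi_s\in\Phi,
\]
in which the $\phi_i$ read disjoint groups of records.

Fix $P$ and a rational $\alpha>0$. Let $c_1,\ldots,c_s$ be $P$-atoms of $\Phi$
that meet every $g\in\G$ with $P(g)\ge\alpha$. Two queries that agree on these
points have answers within $\alpha$ of each other. So there is a rational
table with $|w(q(c_1),\ldots,q(c_s))-P(q)|\le2\alpha$ for all $q\in\Q$. By
(3), some database $z$, of some size $r$, has error at most $\alpha$, and it
satisfies~\eqref{eq:table}. Therefore $\chi(c)$ also
satisfies~\eqref{eq:table}, and has error at most $5\alpha$. Disjoint groups
of records are independent, so $\chi(c)$ is a $P$-atom of our proposals.
\end{proof}

\begin{corollary}
\label{cor:vc}
Fix a permissive schedule, and let $\Q$ be a countable family of queries such
that, for each rational $t$, the sets $\{q>t\}$ with $q\in\Q$ form a class of
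finite VC dimension. Then a measurable private mechanism releases consistent
synthetic data for $\Q$. Its error bound extends to every pointwise limit of a
sequence from $\Q$.
\end{corollary}

\begin{proof}
The family $\Q_r=\{\{q>i/r\} : q\in\Q,\ 0\le i<r\}$ has finite VC dimension,
so it satisfies (3) by the theorem of Vapnik and Chervonenkis~\cite{VC71}. The
error of a database on $\Q$ exceeds its error on $\Q_r$ by at most $1/r$. So
the empirical answers are consistent for $\Q$, and the proposals built above
for $\Q_1,\Q_2,\ldots$ are together sufficient for $\Q$. Apply
Theorem~\ref{thm:mech}(a). The last claim follows from dominated convergence.
\end{proof}

The corollary covers countable real-valued families of finite
pseudo-dimension. Through pointwise limits it covers all halfspaces, balls and
boxes in $\R^d$, and all sets defined by a bounded number of polynomial
inequalities of bounded degree. Indeed $\{p\ge0\}$ is the limit of
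$\{p_i+1/i>0\}$ when $p_i$ has rational coefficients within $i^{-2}$ of those
of $p$.

The schedules that are not permissive have a much simpler theory. Say that two
records have the same \emph{type} if no query in $\Q$ distinguishes them.

\begin{proposition}
\label{prop:sharp}
For a schedule that is not permissive, a countable family of counting queries
has a private consistent mechanism if and only if there are only countably
many types.
\end{proposition}

\begin{proof}
With countably many types, the empirical answers are consistent and
$f(\model)$ is separable, so Theorem~\ref{thm:mech}(b) applies.

Conversely, let $\M$ be private and consistent. There are $a\in(0,1/2)$ and an
infinite set $I$ of sizes $n$ for which $\ln(1/\delta_n)\ge8an\eps_n$. Fix a
record $u_0$, and let $x^0\in\U^n$ consist of copies of $u_0$. If $n\in I$ and
$x$ differs from $x^0$ in at most $2an$ records, then iterating the privacy
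inequality gives
\[
\M_x(S)\le e^{2an\eps_n}\bigl(\M_{x^0}(S)+n\delta_n\bigr)
\le e^{2an\eps_n}\M_{x^0}(S)+n\delta_n^{3/4},
\]
and the last term is at most $n^{-1/2}$. Let $P_u$ put mass $a$ on $u$ and
mass $1-a$ on $u_0$. A sample from $P_u$ is such an $x$ with probability
tending to $1$. Consistency thus gives $\M_{x^0}(B(f(P_u),a/2))>0$ for some
$n\in I$. These balls are disjoint for records of different types. For each
$n$, only countably many of them can have positive measure.
\end{proof}

\section{Finding a net among the atoms}
\label{sec:nets}

This section proves Theorem~\ref{thm:nets}. By Theorem~\ref{thm:dst}(i) we may
assume that $\U$ is a closed subset of $\N^{\N}$ and that every $g\in\G$ is
both open and closed. A \emph{cylinder} is the set of points of $\U$ with a
given finite prefix. Every nonempty closed set $F$ has a lexicographically
least point, $\min F$. We say that $g$ \emph{misses} a set if it is disjoint
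from it, and \emph{splits} a set if it contains some of its points but not
all. Theorem~\ref{thm:dichotomy} supplies the following property.
\begin{itemize}
\item[(B)] For every closed set $F$ and every cylinder $A$ that meets $F$,
there are finitely many cylinders $A_1,\ldots,A_m\subseteq A$, each meeting
$F$, such that no $g\in\G$ splits all of $F\cap A_1,\ldots,F\cap A_m$.
\end{itemize}

The part that lines play for halfplanes will be played by a closed set that is
minimal among those to which heavy members of $\G$ can be confined. A sample
does not determine this set. But any closed set that passes the same test on
the sample coincides with it inside one of finitely many cylinders. The least
point of the set in such a cylinder is then an atom. Here is the test.

\begin{definition}
\label{def:fit}
A \emph{template} $\tau$ consists of a finite union of cylinders $V$, finitely
many cylinders $A_j$, and for each $j$ finitely many cylinders
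$A_{jl}\subseteq A_j$. A closed set $F$ \emph{fits} a subfamily
$\B\subseteq\G$, with respect to $\tau$, if:
\begin{enumerate}
\item[(F1)] $F$ is disjoint from $V$;
\item[(F2)] every finite set disjoint from $F$ is missed by some member of
$\B$;
\item[(F3)] there is a finite set $T\subseteq V$ such that every $g\in\B$ that
misses $T$ contains one of the sets $F\cap A_j$ and also contains, for each
$j$, one of the sets $F\cap A_{jl}$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:rigid}
If $F$ and $F'$ fit the same subfamily with respect to the same template, then
$F\cap A_{jl}=F'\cap A_{jl}$ for some $j$ and $l$.
\end{lemma}

\begin{proof}
Let $T$ and $T'$ witness (F3) for $F$ and $F'$. By (F1), both are disjoint
from $F\cup F'$. Suppose that for each $j$ there is a point
$u_j\in(F\cap A_j)\setminus F'$. By (F2) for $F'$, some $g\in\B$ misses $T$
and all the $u_j$. This contradicts (F3) for $F$. So we can fix $j$ with
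$F\cap A_j\subseteq F'$.

Now suppose that for each $l$ there is a point
$v_l\in(F'\cap A_{jl})\setminus F$. By (F2) for $F$, some $g\in\B$ misses $T'$
and all the $v_l$. This contradicts (F3) for $F'$. So
$F'\cap A_{jl}\subseteq F$ for some $l$. Since $A_{jl}\subseteq A_j$, the two
inclusions give equality inside $A_{jl}$.
\end{proof}

Regard subfamilies of $\G$ as points of $\{0,1\}^{\G}$. Give the set of closed
subsets of $\U$ the $\sigma$-algebra generated by the events
$\{F: F\cap A\ne\emptyset\}$, for cylinders $A$. This is a standard Borel
space~\cite[Theorem 12.6]{Kec95}, and $\min(F\cap A)$ is a Borel function of
$F$ where it is defined.

\begin{lemma}
\label{lem:select}
For every template $\tau$ there is a measurable map $\B\mapsto F_\tau(\B)$
such that $F_\tau(\B)$ fits $\B$ whenever some closed set does.
\end{lemma}

\begin{proof}
Call a finite, possibly empty, tuple of cylinders \emph{transversal} for $\B$
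if one can choose a point from each so that the chosen points meet every
member of $\B$. For a fixed tuple, the set of such $\B$ is the projection of a
Borel set, so its indicator is measurable by Theorem~\ref{thm:dst}(ii). Let
$\beta(\B)$ be the sequence of these indicators, over the countably many
tuples. Then $\beta$ is a measurable map.

As $F$ is closed, (F2) holds exactly when every transversal tuple includes a
cylinder that meets $F$. This is a Borel condition on $(\beta(\B),F)$.
Condition (F1) is Borel in $F$. For a given finite tuple $T$, condition (F3)
is Borel in $(\B,F,T)$, because $g$ contains $F\cap A$ exactly when $F$ is
disjoint from the open set $A\setminus g$. Treating $\beta$ as a free
variable, we obtain a Borel relation between $(\B,\beta)$ and $(F,T)$. Select
$(F,T)$ by Theorem~\ref{thm:dst}(ii), and substitute $\beta=\beta(\B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nets}]
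For $x\in\U^k$, a tuple $c\in\U^s$ with $s\ge0$, and a rational $t$, put
\[
\B(x,c,t)=\{g\in\G : \emp{x}(g)>t\text{ and $g$ misses }\{c_1,\ldots,c_s\}\}.
\]
For each choice of $k,s,t$, a template $\tau$ and a cylinder $A$, define the
measurable map
\begin{equation}
\label{eq:psi}
\psi(x,c)=\min\bigl(F_\tau(\B(x,c,t))\cap A\bigr),
\end{equation}
with a fixed default value when the intersection is empty. Let $\Phi$ be the
smallest family of proposals that contains
\[
(x,x^1,\ldots,x^s)\longmapsto\psi\bigl(x,(\phi_1(x^1),\ldots,\phi_s(x^s))\bigr)
\]
whenever $\psi$ is one of these maps and $\phi_1,\ldots,\phi_s\in\Phi$. The
case $s=0$ starts the recursion. The family $\Phi$ is countable and its
members are measurable.

Fix $P$ and $\alpha$, and let $D$ be the set of $P$-atoms of $\Phi$. By
independence, $D$ has the closure property
\begin{equation}
\label{eq:closure}
c\in D^s\ \text{ and }\ P^k\{x:\psi(x,c)=u\}>0
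\quad\Longrightarrow\quad u\in D.
\end{equation}
The family $\G$ is totally bounded in $L^1$ of every distribution, so by
Theorem~\ref{thm:vh},
\begin{equation}
\label{eq:gc}
\sup_{g\in\G}|\emp{x}(g)-P(g)|\longrightarrow0
\quad\text{in probability as the size of $x$ grows.}
\end{equation}
Assume, for a contradiction, that every finite subset of $D$ is missed by some
$g\in\G$ with $P(g)\ge\alpha$.

\step{A minimal closed set.}
Call a closed set $F$ \emph{thick} if, for every $t<\alpha$, every finite
subset of $D\cup(\U\setminus F)$ is missed by some $g\in\G$ with $P(g)>t$. Our
assumption implies that $\U$ is thick. The empty set is not thick, since
by~\eqref{eq:gc} some sample meets every $g$ with $P(g)>\alpha/2$. Closed
supersets of thick sets are thick. The intersection of a decreasing sequence
of thick sets is thick, because a finite set disjoint from the intersection is
disjoint from one of the terms.

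Starting from $\U$, go through the cylinders in some order, and delete each
one whose deletion leaves a thick set. In the limit we obtain a thick, hence
nonempty, set $F$ such that $F\setminus A$ is not thick for any cylinder $A$
that meets $F$. For such an $A$, take a number $t_A<\alpha$ and a finite set
that witness this, and discard from that set the points of $F\cap A$. What
remains is a finite set $T_A\subseteq D\cup(\U\setminus F)$ such that
\begin{equation}
\label{eq:forced}
\text{every $g\in\G$ that has $P(g)>t_A$ and misses $T_A$ meets $F\cap A$.}
\end{equation}

\step{The atoms are dense in $F$.}
Let $A$ be a cylinder that meets $F$. Apply (B) to $A$ to get cylinders $A_j$,
and then to each $A_j$ to get cylinders $A_{jl}$. Let $t^*<\alpha$ be the
largest of the numbers $t_{A_{jl}}$, and let $T^*$ be the union of the sets
$T_{A_{jl}}$. Let the tuple $c$ list $T^*\cap D$, and put $T=T^*\setminus D$.
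The finite set $T$ is disjoint from $F$, so it lies in a finite union of
cylinders $V$ that is disjoint from $F$. We now have a template $\tau$.

Choose a rational $t$ and an $\eta>0$ with $t^*<t-\eta<t+\eta<\alpha$.
By~\eqref{eq:gc}, for some $k$ there is a set of samples $x\in\U^k$, of
positive probability, on which $|\emp{x}(g)-P(g)|<\eta$ for all $g\in\G$. We
claim that $F$ fits $\B=\B(x,c,t)$ for each such $x$.

Condition (F1) holds by the choice of $V$. For (F2), take a finite set
disjoint from $F$. Since $F$ is thick, some $g$ with $P(g)>t+\eta$ misses both
this set and the entries of $c$, and then $g\in\B$. For (F3), let $g\in\B$
miss $T$. Then $P(g)>t^*$ and $g$ misses $T^*$. By~\eqref{eq:forced}, $g$
meets every $F\cap A_{jl}$, and hence every $F\cap A_j$. If $g$ meets a set
without splitting it, then $g$ contains it. So (B) gives the containments that
(F3) requires.

It follows that $F_\tau(\B)$ also fits $\B$. By Lemma~\ref{lem:rigid}, it
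agrees with $F$ inside some $A_{jl}$. There are finitely many pairs $(j,l)$,
so for one of them
\[
\min\bigl(F_\tau(\B(x,c,t))\cap A_{jl}\bigr)=\min(F\cap A_{jl})
\]
with positive probability over $x$. The left side has the form~\eqref{eq:psi},
and the right side does not depend on $x$. By~\eqref{eq:closure}, the right
side is a point of $D\cap F\cap A$.

\step{The contradiction.}
Apply (B) to $F$ and the cylinder $\U$, obtaining $A_1,\ldots,A_m$. Choose
$u_j\in D\cap F\cap A_j$ for each $j$. The finite set
$\{u_1,\ldots,u_m\}\cup T_{A_1}\cup\cdots\cup T_{A_m}$ lies in
$D\cup(\U\setminus F)$. Since $F$ is thick, this set is missed by some $g$
with $P(g)>\max_j t_{A_j}$. By~\eqref{eq:forced}, $g$ meets every
$F\cap A_j$. It also omits every $u_j$. So $g$ splits every $F\cap A_j$,
contrary to (B).
\end{proof}

\section{General utility metrics}
\label{sec:general}

How much of Theorem~\ref{thm:main} survives beyond counting queries? If
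measurability is not required, then no utility metric separates private from
non-private consistency under a permissive schedule. Under pure privacy,
separability takes over the role that compactness has in~\cite{KL10}.

\begin{theorem}
\label{thm:general}
Let $(\Y,\sigma)$ be any pseudometric space, and suppose that
$f:\model\to\Y$ has a consistent estimator.
\begin{enumerate}
\item[(a)] Every permissive schedule admits a private consistent mechanism,
which need not be measurable.
\item[(b)] A schedule with $\delta_n=0$ for all $n$ admits a private
consistent mechanism if and only if $f(\model)$ is separable.
\end{enumerate}
\end{theorem}

The proof of (a) borrows the well-ordering device by which metric spaces are
shown to be paracompact~\cite{Sto48,Rud69}. Hardin and Taylor~\cite{HT08} use
a similar device for prediction.

\begin{proof}
(a) Well-order $\Y$, and let $\ell_r(y)$ be the least point of $B(y,r)$. We
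show that the proposals $\ell_r\circ\hat f_k$, for rational $r>0$ and $k\ge1$,
are sufficient. Fix $y=f(P)$ and $\gamma>0$. Let $z$ be the least of the
points $\ell_r(y)$ with $0<r<\gamma$, say $z=\ell_{r_0}(y)$. Balls grow with
the radius, so $\ell_r(y)=z$ for all $r\in[r_0,\gamma)$. Choose a rational $r$
and an $\eta>0$ with $r_0<r-\eta<r+\eta<\gamma$. If $\sigma(y',y)<\eta$ then
\[
B(y,r-\eta)\subseteq B(y',r)\subseteq B(y,r+\eta),
\]
and so $\ell_r(y')=z$. Hence $z$ is a $P$-atom of $\ell_r\circ\hat f_k$ for
large $k$, and it lies within $\gamma$ of $f(P)$. Apply
Theorem~\ref{thm:mech}(a).

(b) One direction is Theorem~\ref{thm:mech}(b). If $f(\model)$ is not
separable, then uncountably many of its points are centers of disjoint balls
of some common radius $\gamma<1$. A consistent mechanism gives each of these
balls positive probability on some database. Under pure privacy, the measures
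$\M_x$ with $x\in\U^n$ all have the same null sets. So for each $n$ they can
charge only countably many of the balls, a contradiction.
\end{proof}

The mechanism in (a) cannot in general be made measurable, even when the
empirical answers converge uniformly at nearly the parametric rate. Let
$\U=\R^{\N}$, and let $\mathcal{K}$ be the countable family of kernel density
queries
\[
q_v(u)=\exp\Bigl(-\sum_{i=1}^m(u_i-v_i)^2\Bigr),
\qquad m\ge1,\quad v\in\mathbb{Q}^m .
\]

\begin{theorem}
\label{thm:kernel}
The empirical answers to $\mathcal{K}$ have expected maximum error
$O(\sqrt{\log n/n})$, uniformly over all distributions. Yet no schedule admits
a measurable private consistent mechanism for $\mathcal{K}$.
\end{theorem}

The lower bound adapts the fingerprinting method~\cite{BUV14}, in its form for
Gaussian means~\cite{KLSU19}. We arrange for one prior to be hard at
infinitely many sample sizes.

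\begin{proof}
For each $m$, the Gaussian kernel on $\R^m$ is the inner product of unit
vectors $\Psi_m(\cdot)$ in a Hilbert space. By symmetrization, it suffices to
bound
\[
\frac2n\,\E\sup_m\Bigl\|\sum_{j=1}^n\zeta_j\Psi_m(x_j)\Bigr\|
\]
for fixed records $x_j$ and independent random signs $\zeta_j$. The entries of
the Gram matrix of the vectors $\Psi_m(x_j)$ lie in $[0,1]$ and are
nonincreasing in $m$. After rounding the entries down to multiples of $1/n$,
at most $n^3+1$ matrices occur. Two values of $m$ with the same rounded matrix
give squared norms that differ by at most $n$. For fixed $m$, the norm has
mean at most $\sqrt n$, and it changes by at most $2$ when a sign is flipped.
By the bounded differences inequality, the expected supremum is at most
$2\sqrt n+\sqrt{2n\ln(n^3+1)}$. This proves the first claim.

Divide the coordinates into consecutive blocks, the $k$-th of size $2^{8k}$
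for $k\ge1$. Put $s_i=2^{-5k}$ on the $k$-th block, so that
$\sum_i s_i^2=1/3$. For $\theta\in\R^{\N}$, let $P_\theta$ have independent
coordinates $N(\theta_i,s_i^2)$. Write
$\Delta^2=\sum_{i\le m}(v_i-\theta_i)^2$. Jensen's inequality and a Gaussian
integral give
\begin{equation}
\label{eq:kernel}
e^{-\Delta^2-1/3}\le P_\theta(q_v)
=\prod_{i\le m}\frac{e^{-(v_i-\theta_i)^2/(1+2s_i^2)}}{\sqrt{1+2s_i^2}}
\le e^{-\Delta^2/2}.
\end{equation}

Suppose that $\M$ is measurable, private and consistent. Draw the $\theta_i$
independently from $N(0,1)$, and run $\M$ on $n=4^k$ records from $P_\theta$.
The $k$-th block has dimension $d=n^4$ and standard deviation $s=n^{-5/2}$.
Let $m$ be its last coordinate. In a fixed enumeration of $\mathbb{Q}^m$, let
$v$ be the first vector for which the released answer to $q_v$ exceeds $1/2$,
or let $v=0$ if there is none. Let $y,\vartheta\in\R^d$ be the $k$-th blocks
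of $v$ and $\theta$. Suppose the error is below $1/5$. Since $e^{-1/3}>0.7$,
\eqref{eq:kernel} shows that such a vector exists, and that the first one has
$\Delta^2\le2\ln(10/3)<3$. By consistency and dominated convergence,
\begin{equation}
\label{eq:accurate}
\liminf_{k\to\infty}\ \E\,(1+|y-\vartheta|^2)^{-1/2}\ge\tfrac12 .
\end{equation}

Write the $k$-th block of the $j$-th record as $u_j=\vartheta+s\xi_j$. Given
the database and $y$, the density of $\vartheta$ is proportional to
$\exp(-|\vartheta|^2/2-\sum_j|u_j-\vartheta|^2/2s^2)$. The gradient of its
logarithm is $-\vartheta+s^{-1}\sum_j\xi_j$. The vector field
$W(z)=z/\sqrt{1+|z|^2}$ has norm at most $1$ and divergence at least
$(d-1)/\sqrt{1+|z|^2}$. Integrating by parts in $\vartheta$,
\begin{equation}
\label{eq:stein}
(d-1)\,\E\,(1+|y-\vartheta|^2)^{-1/2}
\le\sqrt d+\frac1s\sum_{j=1}^n\E\,|\langle W(y-\vartheta),\xi_j\rangle| .
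\end{equation}
Let $y'$ be computed like $y$, but with the $j$-th record replaced by $0$.
Then $(y',\vartheta)$ is independent of $\xi_j$. For fixed $\theta$ and fixed
records, $|\langle W(y-\vartheta),\xi_j\rangle|$ is a function of the output
with values in $[0,|\xi_j|]$. Privacy therefore gives
\[
\E\,|\langle W(y-\vartheta),\xi_j\rangle|
\le e^{\eps_n}\E\,|\langle W(y'-\vartheta),\xi_j\rangle|+\delta_n\E|\xi_j|
\le e+n^{-2}\sqrt d<4 .
\]
So the right side of~\eqref{eq:stein} is at most $n^2+4n^{7/2}=o(d)$, which
contradicts~\eqref{eq:accurate}.
\end{proof}

\begin{remark}
Theorems~\ref{thm:general} and~\ref{thm:kernel} together say that, for a
permissive schedule, private consistent mechanisms for $\mathcal{K}$ exist and
none of them is measurable. This is why Theorem~\ref{thm:main} needs the
construction of Section~\ref{sec:nets}. We do not know which families of
real-valued queries have measurable private consistent mechanisms.
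Corollary~\ref{cor:vc} gives a sufficient condition, and
Theorem~\ref{thm:kernel} shows that uniform convergence is not one.
\end{remark}

\appendix
\section{Appendix}
\label{sec:appendix}

\begin{proof}[Proof of Theorem~\ref{thm:mech}]
(a) Enumerate the proposals as $\phi_1,\phi_2,\ldots$, and let $y_0$ be the
default value. For an integer $J$, let $b$ be the maximum of $J$ and the
arities of $\phi_1,\ldots,\phi_J$. Since the schedule is permissive, we can
let $J=J(n)$ tend to infinity so slowly that
\begin{equation}
\label{eq:slow}
\frac{bJ\ln(J/\delta_n)}{n\eps_n}\longrightarrow0 .
\end{equation}
For the finitely many $n$ with $\delta_n=0$ or $n<b$, output $y_0$. Otherwise
cut $m=\lfloor n/b\rfloor$ blocks $x^1,\ldots,x^m$ of $b$ records from the
database. Each block \emph{names} the values of $\phi_1,\ldots,\phi_J$ on its
initial records. Put $\lambda=4J/\eps_n$ and $h=1+\lambda\ln(J/\delta_n)$.
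\begin{enumerate}
\item Let $N(y)$ be the number of blocks that name $y$. Add independent
Laplace noise of scale $\lambda$ to each positive count. Let $L$ consist of
$y_0$ and the values whose noisy count exceeds $h$.
\item Output $y\in L$ with probability proportional to $e^{-\eps_n R(y)/4}$,
where
\[
R(y)=\sum_{i=1}^m\min\{1,\sigma(\hat f_b(x^i),y)\}.
\]
\end{enumerate}

\step{Privacy.}
Changing one record changes at most $2J$ counts, each by $1$, and the events
$y\in L$ are independent. If a count stays positive, the corresponding event
is $(1/\lambda,0)$-differentially private. If it moves between $0$ and $1$,
the probability of the event changes by at most
$\frac12e^{-(h-1)/\lambda}=\delta_n/2J$. By composition, $L$ is
$(\eps_n/2,\delta_n)$-differentially private. Each score $R(y)$ changes by at
most $1$, so for fixed $L$ the second step is $(\eps_n/2,0)$-differentially
private. Composing the two steps gives privacy.

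\step{Consistency.}
Fix $P$ and $\gamma\in(0,1)$. Let $y^*$ be a $P$-atom within $\gamma/4$ of
$f(P)$, taken by some proposal on a Borel set of measure $p>0$. By the law of
large numbers and Markov's inequality, there are Borel sets of databases, of
probability tending to $1$, on which
\[
N(y^*)\ge pm/2\qquad\text{and}\qquad R(f(P))\le\gamma m/8 .
\]
Consider such a database. By~\eqref{eq:slow}, $\lambda$ and $h$ are $o(m)$, so
$y^*\in L$ with probability $1-o(1)$. By the triangle inequality, $R(y)/m$ is
within $\gamma/8$ of $\min\{1,\sigma(y,f(P))\}$ for every $y$. So every $y$
outside $B(f(P),\gamma)$ has $R(y)\ge R(y^*)+\gamma m/2$. The list has at most
$mJ+1\le n+1$ members. When it contains $y^*$, the output therefore falls
outside the ball with probability at most $(n+1)e^{-\eps_n\gamma m/8}$. This
tends to zero because $\ln n\le\ln(1/\delta_n)=o(\eps_n m)$.

\medskip
(b) Omit the first step, and let $L$ consist of the first $J$ terms of a
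sequence dense in $f(\model)$. Take $b=J$, with $J\to\infty$ and
$J\ln J=o(n\eps_n)$. This mechanism is $(\eps_n/2,0)$-differentially private.
The argument for consistency applies with $J$ in place of $n+1$.

Under the final hypotheses of the theorem, $\M_x(S)$ is a Borel function of
the finitely many values $\phi_j(x^i)$ and $\hat f_b(x^i)$, so both mechanisms
are measurable.
\end{proof}

We use the next two theorems without proof.

\begin{theorem}[van Handel~\cite{vH13}]
\label{thm:vh}
Let $\Q$ be a countable, uniformly bounded family of Borel functions on a
standard Borel space. If $\Q$ is totally bounded in $L^1(P)$ for every
distribution $P$, then for every $P$, $\sup_{q\in\Q}|\emp{x}(q)-P(q)|$ tends
to zero almost surely as the i.i.d.\ sample $x$ grows.
\end{theorem}

\begin{theorem}[see~{\cite[Sections 7, 13, 18 and 21]{Kec95}}]
\label{thm:dst}
\mbox{}
\begin{enumerate}
\item[(i)] Given countably many Borel subsets of a standard Borel space, there
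is a Borel isomorphism of the space onto a closed subset of $\N^{\N}$ that
carries each of them to a relatively open and closed set.
\item[(ii)] (Lusin; Jankov and von Neumann.) Let $X$ and $Z$ be nonempty
standard Borel spaces, and let $S\subseteq X\times Z$ be Borel. The projection
of $S$ to $X$ is universally measurable. There is a universally measurable map
$\chi:X\to Z$ with $(x,\chi(x))\in S$ for every $x$ in this projection.
\end{enumerate}
\end{theorem}

The last theorem is a form of the dichotomy of Rosenthal~\cite{Ros77} and of
Bourgain, Fremlin and Talagrand~\cite{BFT78}. We include the short proof of
the version that we need. Cylinders and property (B) are as in
Section~\ref{sec:nets}.

\begin{theorem}
\label{thm:dichotomy}
Let $\G$ be a countable family of open and closed subsets of a closed set
$\U\subseteq\N^{\N}$. The following are equivalent:
\begin{enumerate}
\item $\G$ is pointwise precompact.
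\item There do not exist $g_1,g_2,\ldots\in\G$ and a continuous map
$\pi:\{0,1\}^{\N}\to\U$ such that $\pi(\omega)\in g_i$ exactly when
$\omega_i=1$.
\item $\G$ has property \emph{(B)}.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(1) $\Rightarrow$ (2)}\
Given such a sequence and any subsequence of it, choose $\omega$ to alternate
along the subsequence. The subsequence then diverges at $\pi(\omega)$.

\step{(2) $\Rightarrow$ (3)}
Suppose that (B) fails for $F$ and $A$. We build cylinders $A_w\subseteq A$
that meet $F$, indexed by binary words $w$, starting with $A$ for the empty
word. Given those with $|w|=i-1$, the failure of (B) provides a set $g_i$ that
splits every $F\cap A_w$. Since $g_i$ and its complement are open, there are
cylinders $A_{w1}\subseteq A_w\cap g_i$ and
$A_{w0}\subseteq A_w\setminus g_i$ that meet $F$ and have prefixes of length
at least $i$. Let $\pi(\omega)$ be the unique point common to the cylinders
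indexed by the prefixes of $\omega$. This map contradicts (2).

\step{(3) $\Rightarrow$ (1)}
Given a sequence in $\G$, we construct closed sets $F_\xi$ by transfinite
induction, together with subsequences that converge outside $F_\xi$. Start
with $F_0=\U$. If $F_\xi\ne\empty set$, then (B) and the pigeonhole principle
give a cylinder $A$ that meets $F_\xi$ and a further subsequence whose members
either all contain $F_\xi\cap A$ or all miss it. Put
$F_{\xi+1}=F_\xi\setminus A$. At a countable limit ordinal, intersect the
closed sets and pass to a diagonal subsequence. No cylinder is used twice, so
$F_\xi$ is empty for some countable $\xi$. The subsequence at that stage
converges everywhere.
\end{proof}

\end{document}
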